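\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{observation}{Observation}

\begin{document}

\title{The Core of Participatory Budgeting with\\ Unknown Returns to Funding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A participatory budgeting ballot says which projects a voter likes. It does not say how her benefit from a project grows with its funding, yet algorithms for the core take this curve as input. We ask how close one allocation can be to the core for all curves at once. Projects are divisible, and each voter applies her own unknown concave curve to the funded fraction of every project she supports. We determine the optimal worst-case factor exactly. For ballots with at most $K$ approvals it is an explicit rational number $\alpha_K$, with $\alpha_5=9/5$, $\alpha_9=2$, and $\alpha_K=(1+o(1))\ln K/\ln\ln K$. A convex program attains $(1+\epsilon)\alpha_K$ in polynomial time. In contrast, whichever single curve one guesses, a Lindahl equilibrium for that curve can lose a factor arbitrarily close to $K$ when project sizes differ. For arbitrary score ballots, we find the exact trade-off between relaxing a coalition's utilities and relaxing its budget. The proof reduces the election to one voter who shops at fixed prices without knowing her own utility.
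\end{abstract}

\section{Introduction}

Participatory budgeting lets residents decide how public money is divided among projects. Fain, Goel, and Munagala~\cite{FGM} proposed the core as the standard of fairness for this decision. To apply it to real ballots, they convert approval votes into cardinal utilities by choosing a curve that maps the funding of a project to its benefit. The votes come from the residents, but the curve comes from the modeler, and the fairness guarantee depends on it. In this work, we determine how much of the guarantee can be obtained from the votes alone.

\paragraph{Model of Fairness:}
There are $n$ voters, $k$ divisible projects, and a budget $B>0$. An \emph{allocation} is a vector $x\in\mathbb{R}_+^k$ with $\|x\|_1\le B$, and voter $i$ has utility $U_i(x)$. We allow both of the usual relaxations of the core.

\begin{definition}
Let $\alpha,\beta\ge1$. An allocation $x$ is in the \textbf{$(\alpha,\beta)$-core} if there is no nonempty set $S$ of voters and $y\ge0$ with $\|y\|_1\le |S|B/(\beta n)$ such that $U_i(y)>\alpha U_i(x)$ for all $i\in S$. The \textbf{$\alpha$-core} is the $(\alpha,1)$-core.
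\end{definition}

\paragraph{A Clarifying Example:}
Let $B=1$. Each of many voters approves a shared library and a park of her own. If benefit is linear in money, the Lindahl equilibrium spends everything on the library. If benefit stops growing once a project receives $t=1/(n+1)$, then funding all projects equally doubles the utility of every voter. Equal funding, in turn, is almost worthless under the linear curve. A compromise gives $2/3$ to the library and divides the rest among the parks. It loses a factor of at most $3/2$ under either curve. We will see that $3/2$ can be achieved for all curves simultaneously, in every election with two approvals per voter.

\paragraph{High-level goals:}
We study three questions.
\begin{itemize}
\item What is the best approximation to the core that holds for every curve?
\item Can an allocation with this guarantee be found efficiently?
\item Could a well-chosen default curve do as well?
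\end{itemize}

\subsection{Utility Functions}

Project $j$ has a known size $s_j>0$. The \emph{ballot} of voter $i$ is a nonzero vector $u_i\ge0$ of scores, with support $A_i$. An \emph{approval ballot} has scores in $\{0,1\}$. A \emph{curve} is a continuous, concave, non-decreasing function $f$ on $[0,\infty)$ with $f(0)=0$. Voter $i$ has an unknown curve $f_i$, and
\[
U_i(x)=\sum_j u_{ij}\,f_i(x_j/s_j).
\]
When all voters share a curve, this is the {\sc Scalar Separable} form of~\cite{FGM}, with project curves that differ by their sizes. The choice $f(v)=\min(v,1)$ is the {\sc Saturating} model used in their experiments. We permit $x_j>s_j$. If all curves are flat beyond $1$, the excess can be discarded without changing any utility.

\begin{definition}
An allocation is in the \textbf{universal} $(\alpha,\beta)$-core if it is in the $(\alpha,\beta)$-core for every choice of curves $f_1,\dots,f_n$.
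\end{definition}

Curves may differ between voters, but a voter uses the same curve for all her projects. Without this assumption the question has a trivial answer (Observation~\ref{obs:K}). Throughout, $u(M)=\sum_{j\in M}u_j$ for a vector $u$, and $z^+=\max(z,0)$.

\subsection{Our Results}

The answer is governed by one quantity attached to a ballot.

\begin{definition}
Fix $\alpha\ge1$. For $0\le c<c'$, let
\[
w(c,c')=\frac{c'-\alpha c}{c'-c}=1-(\alpha-1)\frac{c}{c'-c}.
\]
For a ballot $u$ with support $A$, let
\[
\Lambda_u(\alpha)=\max\ \sum_{a=1}^N w\big(u(A^{a-1}),u(A^a)\big),
\]
where the maximum is over all chains $\emptyset=A^0\subsetneq A^1\subsetneq\dots\subsetneq A^N\subseteq A$ with $N\ge1$.
\end{definition}

Note that $w(c,c')\le1$, and that it is non-increasing in $c$ and non-decreasing in $c'$.

If every ballot satisfies $\Lambda_u(\alpha)\le\alpha\beta$, then the universal $(\alpha,\beta)$-core is nonempty (Theorem~\ref{thm:exist}). For rational input, such an allocation can be computed in polynomial time up to a factor $1+\epsilon$ in $\beta$ (Theorem~\ref{thm:compute}). Conversely, any ballot that violates the inequality yields an election, made of relabeled copies of that ballot, whose universal $(\alpha,\beta)$-core is empty (Theorem~\ref{thm:lower}).

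For ballots with at most $K$ approvals and $\beta=1$, the optimal factor is therefore
\begin{equation}\label{eq:alpha}
\alpha_K=1+\max_{1\le r_0<r_1<\dots<r_\ell\le K}\ \frac{\ell}{1+\sum_{a=1}^{\ell}\frac{r_{a-1}}{r_a-r_{a-1}}},
\end{equation}
where $\ell\ge0$ and the $r_a$ are integers (Corollary~\ref{cor:approval}). Some values are:
\begin{center}
\begin{tabular}{|c||c|c|c|c|c|c|c|c|c|}
\hline
$K$ & 1 & 2 & 3 & 4 & 5 & 6 & 9 & 30 & 343\\ \hline
$\alpha_K$ & 1 & $3/2$ & $5/3$ & $7/4$ & $9/5$ & $11/6$ & 2 & $69/29$ & 3\\ \hline
\end{tabular}
\end{center}
The guarantee does not depend on $n$, $k$, $B$, or the sizes. The elections studied in~\cite{FGM} typically allow four or five approvals, and for such ballots the factor is at most $1.8$. The lower bound already holds with equal sizes and one curve shared by all voters. Since curves are closed under rescaling their argument, the same percentage split keeps its guarantee if the budget later changes.

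No default curve comes close. For every guess there is an election, with unequal sizes, in which a Lindahl equilibrium for the guess loses a factor arbitrarily close to $K$ (Theorem~\ref{thm:guess}). Finally, $\alpha_K$ is also the exact constant for simultaneously approximating all objectives $\sum_j f(v_j)$, with $f$ a curve, over a compact convex subset of $\mathbb{R}_+^K$ (Corollary~\ref{cor:convex}).

\subsection{Related Work}

Foley~\cite{Foley} showed that Lindahl equilibria exist and belong to the core. Fain, Goel, and Munagala~\cite{FGM} compute them for {\sc Non-satiating} utilities. Kroer and Peters~\cite{KP} give a convex program for capped projects and extend it to separable piecewise-linear concave utilities; see also~\cite{AK}. For general monotone concave utilities, Nash welfare gives the $2$-core~\cite{MSWW}, and Pyne and Verma~\cite{PV} compute the $e/(e-1)$-core. All of these algorithms need access to the utilities. The ``robust core'' of~\cite{PV} concerns the spending of outsiders and is a different notion from ours.

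The closest work is that of Ebadian, Kahng, Peters, and Shah~\cite{EKPS}, from whom we take the word \emph{universal}. They assume linear utilities whose coefficients are known only through a ranking, and show that the best factor is $\Theta(\log k)$. In our setting the coefficients are known and the curvature is not. To our knowledge, the core has not been studied under this kind of uncertainty.

For a single decision maker, Goel and Meyerson~\cite{GM} approximate all symmetric concave objectives at once. Their factor is logarithmic in the ratio between the best achievable average and the best achievable minimum. Corollary~\ref{cor:convex} treats the smaller class of separable objectives, for which it removes the dependence on this ratio and gives the exact constant.

We use several standard ideas: the price-setting player of Arrow and Debreu~\cite{AD}, the reduction of concave functions to the curves $\min(\cdot,t)$~\cite{HLP}, and weight shifting in the style of Motzkin and Straus~\cite{MS}. Funding each project at its largest demand also appears in~\cite{PV}, and layers of geometrically growing popularity appear in the lower bound of~\cite{EKPS}.

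\subsection{Roadmap}

Section~\ref{sec:reduce} reduces the election to one voter. Section~\ref{sec:upper} solves her problem and gives the algorithm. Section~\ref{sec:lower} proves optimality and derives the consequences. Appendix~\ref{app:ns} shows that restricting to {\sc Non-satiating} curves does not change the asymptotic answer when sizes are arbitrary.

\section{Partially Known Utilities: Reduction to One Voter}
\label{sec:reduce}

In this section, we know only that the utility of voter $i$ belongs to a family $\mathcal{U}_i$ of continuous, concave, non-decreasing functions $\mathbb{R}_+^k\to\mathbb{R}_+$. Fix $\alpha,\beta\ge1$, and let $b=B/(\beta n)$.

\begin{definition}
A price vector $p\ge0$ \textbf{certifies} $x\ge0$ for voter $i$ if $U(y)\le\alpha U(x)$ for all $U\in\mathcal{U}_i$ and all $y\ge0$ with $p\cdot y\le b$.
\end{definition}

One price vector must work for the whole family. Foley's argument then applies unchanged.

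\begin{lemma}\label{lem:foley}
Suppose that $p_i$ certifies the allocation $x$ for each voter $i$, and that $\sum_i p_{ij}\le1$ for all $j$. Then $x$ is in the $(\alpha,\beta)$-core for every choice of $U_i\in\mathcal{U}_i$.
\end{lemma}
\begin{proof}
If $U_i(y)>\alpha U_i(x)$ for all $i$ in a nonempty set $S$, then $\|y\|_1\ge\sum_{i\in S}p_i\cdot y>|S|b$.
\end{proof}

\begin{theorem}\label{thm:reduce}
Suppose that for every voter $i$ and every strictly positive $p$, some $z\ge0$ with $p\cdot z\le B/n$ is certified by $p$ for $i$. Then there are an allocation and prices satisfying the hypothesis of Lemma~\ref{lem:foley}.
\end{theorem}
\begin{proof}
First, the set of pairs $(p,x)$ such that $p$ certifies $x$ for $i$ is closed. Indeed, let such pairs $(p^\nu,x^\nu)$ converge to $(p,x)$, and let $p\cdot y\le b$. For $0<\theta<1$ we eventually have $p^\nu\cdot\theta y\le b$, so $U(\theta y)\le\alpha U(x)$. Now let $\theta\to1$.

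Fix $0<\eta<1/n$. Let $\Pi$ be the set of price profiles with $p_{ij}\ge\eta$ and $\sum_i p_{ij}=1$ for all $j$. Let $D_i(p_i)$ be the set of $z\ge0$ that are certified by $p_i$ for $i$ and satisfy $p_i\cdot z\le B/n$. This set is nonempty by assumption, convex by concavity, and contained in $[0,B/(n\eta)]^k$. The correspondence $D_i$ has a closed graph.

Map $(p,z_1,\dots,z_n)$ to the product of $\arg\max_{p'\in\Pi}\sum_i p'_i\cdot z_i$ and the sets $D_i(p_i)$. Kakutani's theorem gives a fixed point. Set $x_j=\max_i z_{ij}$. By monotonicity, each $p_i$ certifies $x$. Some profile in $\Pi$ charges at least $1-n\eta$ for each project to a voter with the largest demand for it. Hence
\[
B\ \ge\ \sum_i p_i\cdot z_i\ \ge\ (1-n\eta)\|x\|_1 .
\]
Let $\eta\to0$ and take a convergent subsequence of $(p,x)$.
\end{proof}

\section{Unknown Curves: Characterization and Computation}
\label{sec:upper}

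Now $\mathcal{U}_i$ consists of the utilities obtained from the ballot $u_i$ and all curves. In the next two subsections we fix one ballot $u$ with support $A$, and the lemmas hold for any $b>0$. Replacing $x_j$ by $x_j/s_j$ and $p_j$ by $s_jp_j$ preserves costs, so in these lemmas we take $s_j=1$.

\subsection{Characterization}

Our first step eliminates the curves.

\begin{lemma}\label{lem:char}
For $p,x\ge0$ and $M,Q\subseteq A$, consider the inequality
\begin{equation}\label{eq:char}
\alpha\; p(M)\sum_{j\in A\setminus Q}u_jx_j\ \ge\ b\,\big(u(M)-\alpha\,u(Q)\big).
\end{equation}
The following are equivalent:
\begin{enumerate}
\item[(i)] $p$ certifies $x$;
\item[(ii)] \eqref{eq:char} holds for all $M$ and $Q$;
\item[(iii)] \eqref{eq:char} holds for all $M$ and all sets $Q=\{j\in A:x_j\ge t\}$ with $t>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $T=\sum_{j\in A\setminus Q}u_jx_j$. Assume (i). Then $p$ is positive on $A$, since otherwise linear utility is unbounded on the budget set. The case $M=\emptyset$ is trivial. Otherwise take the curve $\min(\cdot,t)$ with $t=b/p(M)$. Funding $M$ at level $t$ costs $b$ and gives utility $t\,u(M)$, while $x$ gives at most $t\,u(Q)+T$. Thus $t\,u(M)\le\alpha(t\,u(Q)+T)$, which is~\eqref{eq:char}. So (i) implies (ii), which implies (iii).

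Assume (iii), and let $p\cdot y\le b$. On the finitely many coordinates of $x$ and $y$, any curve agrees with a nonnegative combination of curves $\min(\cdot,t)$, by linear interpolation. So it suffices to treat one such curve. Let $Q=\{j\in A:x_j\ge t\}$ and $M_\tau=\{j\in A:y_j>\tau\}$. Then $U(x)=t\,u(Q)+T$ and $\int_0^t p(M_\tau)\,d\tau\le p\cdot y\le b$. Therefore
\[
U(y)=\int_0^t u(M_\tau)\,d\tau\le\int_0^t\Big(\alpha\,u(Q)+\frac{\alpha T}{b}\,p(M_\tau)\Big)d\tau\le\alpha U(x).\qedhere
\]
\end{proof}

\subsection{Existence}

We need a cheap solution of~\eqref{eq:char} at arbitrary prices. Its cost will be bounded by the following inequality, which is where chains enter.

\begin{lemma}\label{lem:chain}
Let $0=c_0<\dots<c_h$ with $h\ge1$, and let $d_0,\dots,d_{h-1}\ge0$. Define
\[
P(c)=\sum_r d_r(c-c_r)^+,\qquad F(d)=\sum_{r:\,d_r>0}d_r\max_{m>r}\frac{(c_m-\alpha c_r)^+}{P(c_m)}.
\]
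Then $F(d)\le\sum_{a=1}^N w(c_{r_{a-1}},c_{r_a})$ for some $0=r_0<\dots<r_N\le h$ with $N\ge1$.
\end{lemma}
\begin{proof}
We induct on the size of $R=\{r:d_r>0\}$. For $r\in R$, let $\bar r$ be the next larger element of $R\cup\{h\}$.

Consider $\phi(c)=(c-\alpha c_r)/P(c)$ on $(c_r,c_h]$. Between consecutive breakpoints of $P$, it is a ratio of affine functions and hence monotone. On the first piece $(c_r,c_{\bar r}]$ we have $P(c)=P(c_r)+\sigma(c-c_r)$ with $\sigma>0$. There $\phi'$ has the sign of $P(c_r)+\sigma(\alpha-1)c_r\ge0$. So the maximum in the $r$-th term of $F$ is attained at some $m(r)\in R\cup\{h\}$ with $m(r)>r$.

\emph{Case 1: the map $r\mapsto m(r)$ is injective.} This includes $|R|\le1$. Working down from the largest element of $R$, injectivity forces $m(r)=\bar r$ for every $r$. Since $P(c_{\bar r})\ge d_r(c_{\bar r}-c_r)$,
\[
F(d)\le\sum_{r\in R}w(c_r,c_{\bar r})^+ .
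\]
Keep the intervals $[c_r,c_{\bar r}]$ with positive $w$. Extend each to the left until it meets the previous kept interval, or $0$ if there is none. This does not decrease $w$, and it gives the required sequence. If no interval is kept, then $F(d)=0\le w(c_0,c_h)$.

\emph{Case 2: $m(r)=m(r')=m$ for distinct $r,r'\in R$.} Freeze all the indices $m(\cdot)$. Move $(d_r,d_{r'})$ along the segment on which both are nonnegative and $P(c_m)$ is constant. The terms of $r$ and $r'$ are affine along this segment. Every other term is a nonnegative constant divided by a positive affine function, so it is convex. Hence the frozen sum is at least $F(d)$ at one of the two endpoints, say $d'$. Re-optimizing the indices gives $F(d')\ge F(d)$. The support of $d'$ is smaller, so induction applies.
\end{proof}

\begin{lemma}\label{lem:shop}
Every strictly positive $p$ certifies some $x\ge0$ with $p\cdot x\le b\,\Lambda_u(\alpha)/\alpha$.
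\end{lemma}
\begin{proof}
Number $A$ as $1,\dots,h$ so that $\pi_j=p_j/u_j$ is non-decreasing. Put $\pi_0=0$, $d_r=\pi_{r+1}-\pi_r$, and $c_r=u_1+\dots+u_r$. In the notation of Lemma~\ref{lem:chain}, $P(c_m)=p_1+\dots+p_m$. The function
\[
G(c)=\max_{1\le m\le h}\frac{(c_m-\alpha c)^+}{P(c_m)}
\]
is convex and non-increasing, and $G(c_h)=0$. Set $x_j=0$ outside $A$, and
\[
x_j=\frac b\alpha\cdot\frac{G(c_{j-1})-G(c_j)}{c_j-c_{j-1}}\qquad(1\le j\le h).
\]
Then $x_1\ge\dots\ge x_h\ge0$. Each set $Q$ in Lemma~\ref{lem:char}(iii) is therefore a prefix $\{1,\dots,r\}$, possibly empty. Since $\sum_{j>r}u_jx_j=(b/\alpha)G(c_r)$, inequality~\eqref{eq:char} becomes
\[
u(M)-G(c_r)\,p(M)\le\alpha c_r .
\]
The left side is maximized by $M=\{j:G(c_r)\pi_j<1\}$, which is also a prefix. For prefixes the inequality holds by the definition of $G$. So $p$ certifies $x$.

Summation by parts gives
\[
p\cdot x=\frac b\alpha\sum_{j=1}^h\pi_j\big(G(c_{j-1})-G(c_j)\big)=\frac b\alpha\sum_{r=0}^{h-1}d_rG(c_r)=\frac b\alpha F(d),
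\]
because indices $m\le r$ contribute zero to $G(c_r)$. Prefixes form a chain, so $F(d)\le\Lambda_u(\alpha)$ by Lemma~\ref{lem:chain}.
\end{proof}

\begin{theorem}\label{thm:exist}
Let $\alpha,\beta\ge1$. If $\Lambda_{u_i}(\alpha)\le\alpha\beta$ for every voter $i$, then the universal $(\alpha,\beta)$-core is nonempty.
\end{theorem}
\begin{proof}
The vector in Lemma~\ref{lem:shop} costs at most $b\beta=B/n$. Apply Theorem~\ref{thm:reduce} and Lemma~\ref{lem:foley}.
\end{proof}

\subsection{Efficient Computation}

The existence proof uses a fixed point. However, the conditions~\eqref{eq:char} are convex in the allocation and the prices \emph{jointly}. The fixed point is needed only to show that a convex program is feasible.

\begin{theorem}\label{thm:compute}
Under the hypothesis of Theorem~\ref{thm:exist}, suppose that the election, $\alpha$, $\beta$, and $\epsilon\in(0,1]$ are rational. An allocation in the universal $(\alpha,(1+\epsilon)\beta)$-core can be found in time polynomial in the input length and $\log(1/\epsilon)$. It also lies in the universal $((1+\epsilon)\alpha,\beta)$-core.
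\end{theorem}
\begin{proof}
Let $\delta=\epsilon/3$. Let $\mathcal{C}$ be the set of $(x,p_1,\dots,p_n)\ge0$ such that $\|x\|_1\le(1+\delta)B$, $\sum_i p_{ij}\le1+\delta$ for all $j$, and
\begin{equation}\label{eq:program}
\alpha\Big(\sum_{j\in M}s_jp_{ij}\Big)\Big(\sum_{j\in A_i\setminus Q}\frac{u_{ij}x_j}{s_j}\Big)\ge b\big(u_i(M)-\alpha u_i(Q)\big)
\end{equation}
for all $i$ and $M,Q\subseteq A_i$. Each nontrivial constraint~\eqref{eq:program} has the form $L_1L_2\ge\kappa$, where $\kappa>0$ and $L_1,L_2$ are linear forms with nonnegative coefficients. In the nonnegative orthant, this defines a convex, upward closed set. Theorem~\ref{thm:reduce} and Lemma~\ref{lem:char} give a feasible point for $\delta=0$. So $\mathcal{C}$ is a compact convex set containing a box with sides $\delta B/k$ and $\delta/n$.

We can separate over $\mathcal{C}$ exactly. The linear constraints are checked directly. By Lemma~\ref{lem:char}(iii), at most $k+1$ sets $Q$ need checking for each voter. Given $Q$, let $T$ be the current value of the second sum in~\eqref{eq:program}. The most violated $M$ is then $\{j\in A_i:bu_{ij}>\alpha Ts_jp_{ij}\}$. Suppose that $L_1L_2\ge\kappa$ fails at the current values $\ell_1,\ell_2$. If both are positive, every feasible point satisfies
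\[
\ell_2L_1+\ell_1L_2\ge2\sqrt{\ell_1\ell_2\kappa}>2\ell_1\ell_2 .
\]
If some $\ell_a=0$, every feasible point satisfies $L_a>0$. In both cases we have a rational cut through the current point.

Given such an oracle, an enclosing ball, and a lower bound on the volume, the central-cut ellipsoid method finds a point of $\mathcal{C}$ in polynomial time~\cite[Theorem 3.2.1]{GLS}. Divide this point by $1+\delta$. The result is an allocation with $\sum_i p_{ij}\le1$, and it satisfies~\eqref{eq:program} with $b$ replaced by $b/(1+\delta)^2$, which is at least $b/(1+\epsilon)$. Lemmas~\ref{lem:char} and~\ref{lem:foley} give the first claim. The second follows from $U_i(y/(1+\epsilon))\ge U_i(y)/(1+\epsilon)$.
\end{proof}

For ballots with at most $K$ approvals, this is a second-order cone program with at most $4^K$ cone constraints per voter.

\section{Unknown Curves: Optimality and Consequences}
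\label{sec:lower}

\subsection{A Matching Lower Bound}

An allocation might try to prevent blocking by favoring a few members of each natural coalition. The following construction rules this out as well.

\begin{theorem}\label{thm:lower}
Let $\alpha,\beta\ge1$, and let $u$ be a ballot with $\Lambda_u(\alpha)>\alpha\beta$. There is an election in which every ballot has the same nonzero scores as $u$, and every allocation is outside the $(\alpha,\beta)$-core for some curve $\min(\cdot,t)$ shared by all voters. If $u$ is an approval ballot, all projects have size $1$.
\end{theorem}
\begin{proof}
Take a chain attaining $\Lambda_u(\alpha)$. By monotonicity of $w$, we may assume that $A^N$ is the whole support. Write
\[
c_a=u(A^a),\qquad\Delta_a=c_a-c_{a-1},\qquad w_a=w(c_{a-1},c_a),\qquad\gamma=\frac{\Lambda_u(\alpha)-\alpha\beta}{N}>0 .
\]
Let $\lambda$ be a large integer. The constants in $O(\cdot)$ below depend only on $u,\alpha,\beta$.

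Build a complete $\lambda$-ary tree with levels $1,\dots,N$, so that level $a$ has $\lambda^{a-1}$ nodes. Each node at level $a$ owns a separate copy of every project $j\in A^a\setminus A^{a-1}$, of size $u_j$. There is one voter at each leaf. She gives score $u_j$ to the copy of $j$ on her path to the root, and zero to all other copies. Let $B=1$.

Fix an allocation $x$, and let $X_a$ be the money spent on level $a$. Since $\sum_a(w_a-\gamma)=\alpha\beta$, some level $a$ has
\[
X_a\le\frac{w_a-\gamma}{\alpha\beta}.
\]
In particular, $\gamma\le w_a\le1$. The voters under one node of this level have a total deviation budget of $E=1/(\beta\lambda^{a-1})$. The average node of this level receives at most $E(w_a-\gamma)/\alpha$.

Call a node at level $a$ \emph{poor} if its projects receive at most $E(w_a-\gamma/2)/\alpha$ in total. By Markov's inequality, the number $H$ of poor nodes is at least $\gamma\lambda^{a-1}/2$. Call a voter \emph{lucky} if her projects at levels $a+1,\dots,N$ receive more than $\gamma E/(4\alpha)$ in total. Averaged over all voters, that total is at most $\lambda^{-a}=\beta E/\lambda$. So only an $O(1/\lambda)$ fraction of the voters are lucky.

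Let $S$ consist of the voters under poor nodes who are not lucky. Its deviation budget is at least $(1-O(1/\lambda))HE$. The projects of the poor nodes, together with all projects at levels $1,\dots,a-1$, have total size at most
\[
H\Delta_a+\lambda^{a-2}c_{a-1}\le(1+O(1/\lambda))H\Delta_a .
\]
So $S$ can afford a deviation $y$ with $y_j=ts_j$ on all of these projects, for some $t\ge(1-O(1/\lambda))E/\Delta_a$.

Use the curve $\min(\cdot,t)$, and let $i\in S$. Then $U_i(y)=tc_a$. Sizes equal scores, so a project contributes no more utility than the money it receives. Hence $U_i(x)\le tc_{a-1}+E(w_a-\gamma/4)/\alpha$, and
\[
U_i(y)-\alpha U_i(x)\ \ge\ t\Delta_aw_a-E(w_a-\gamma/4)\ \ge\ E\big(\gamma/4-O(1/\lambda)\big).
\]
For large $\lambda$, chosen independently of $x$, the set $S$ is nonempty and this quantity is positive.
\end{proof}

\subsection{Approval Ballots}

\begin{corollary}\label{cor:approval}
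Let $\alpha\ge1$. The universal $\alpha$-core is nonempty in every election with at most $K$ approvals per voter if and only if $\alpha\ge\alpha_K$. Moreover, $\alpha_K=(1+o(1))\ln K/\ln\ln K$.
\end{corollary}
\begin{proof}
Suppose that the nonempty sets of a chain have cardinalities $r_0<\dots<r_\ell$, and put $\sigma=\sum_{a=1}^\ell r_{a-1}/(r_a-r_{a-1})$. The value of the chain is $1+\ell-(\alpha-1)\sigma$. This is at most $\alpha$ exactly when $\alpha\ge1+\ell/(1+\sigma)$. Theorems~\ref{thm:exist} and~\ref{thm:lower} now give the threshold~\eqref{eq:alpha}.

The function $\theta\mapsto1/(e^\theta-1)$ is convex and decreasing for $\theta>0$, and $\sum_a\ln(r_a/r_{a-1})\le\ln K$. Hence, for $\ell\ge1$,
\[
\frac{\ell}{1+\sigma}\le\Big(\frac1\ell+\frac1{K^{1/\ell}-1}\Big)^{-1}\le\min(\ell,K^{1/\ell}).
\]
The last expression is at most the solution $z$ of $z^z=K$, which is $(1+o(1))\ln K/\ln\ln K$. Conversely, take $r_a=q^a$ with $q=\lceil\ln K\rceil$ and $\ell=\lfloor\ln K/\ln q\rfloor$. Then $\sigma=\ell/(q-1)=o(1)$, which gives the matching bound.
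\end{proof}

The trade-off between $\alpha$ and $\beta$ is steep near $\alpha=1$. A ballot with $K$ approvals has $\Lambda_u(1)=K$, so exact utility guarantees require $\beta=K$. For $\alpha>1$, a term after the first is positive only if the cardinality grows by a factor of more than $\alpha$. Thus $\beta=1+\log_\alpha K$ already suffices.

\subsection{Comparing with a Guessed Curve}

We first record what can be done without using the common shape of a voter's curves.

\begin{observation}\label{obs:K}
If the curve may also depend arbitrarily on the project, the optimal factor for at most $K$ approvals and $\beta=1$ is exactly $K$. It is attained by letting each voter split $B/n$ equally among her projects.
\end{observation}
\begin{proof}
Under equal splitting, a project with $n_j$ approvals gets $x_j\ge n_jB/(Kn)$. By concavity, $KU_i(x)\ge U_i(Kx)$. So a voter with $U_i(y)>KU_i(x)$ approves a project with $y_j>n_jB/n$. If this holds for all $i\in S$, these projects cost more than $|S|B/n$. For the lower bound, take one voter and $K$ projects. Give the least funded project a linear curve and all others the zero curve.
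\end{proof}

In the worst case, solving the election exactly for a guessed curve is no better than this naive rule.

\begin{theorem}\label{thm:guess}
Let $g$ be a nonzero curve, and let $1\le\alpha<K$. There is an election with one voter and $K$ approved projects, of possibly unequal sizes, in which a Lindahl equilibrium under $g$ is outside the universal $\alpha$-core. If $g$ is strictly concave, this is the only core allocation under $g$.
\end{theorem}
\begin{proof}
With one voter, the core consists of her optimal allocations, and each is a Lindahl equilibrium at unit prices. The right derivative $g'$ is positive on some interval $(0,\tau)$. Let $z(v)=vg'(v)$. For $0<v'<v<\tau$, take
\[
s_1=g'(v),\qquad s_2=\dots=s_K=g'(v'),\qquad B=z(v)+(K-1)z(v').
\]
Let $x$ have funded fractions $(v,v',\dots,v')$. It spends $B$ and equalizes marginal utility per dollar, so it is optimal under $g$. It is the unique optimum if $g$ is strictly concave.

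Suppose that $z(v)/z(v')$ is unbounded over such pairs. Let $t=B/\sum_js_j$, so that $t/v'\ge z(v)/(Kz(v'))$. Under the curve $\min(\cdot,t)$, utility $Kt$ is affordable, while $x$ gives at most $t+(K-1)v'$. The ratio comes arbitrarily close to $K$.

Suppose instead that $z(v)/z(v')$ is bounded. For any $L>1$ and $\eta>0$, some consecutive pair $v=Lv'$ of the sequence $\tau/L,\tau/L^2,\dots$ then has $z(v)\le(1+\eta)z(v')$. Under the linear curve, $x$ gives $v(1+(K-1)/L)$. Spending everything on the first project gives $B/g'(v)\ge v(1+(K-1)/(1+\eta))$. Again the ratio comes arbitrarily close to $K$.
\end{proof}

\subsection{Connection to Simultaneous Optimization}

The constant $\alpha_K$ is not specific to budget constraints.

\begin{corollary}\label{cor:convex}
Every nonempty compact convex set $C\subseteq\mathbb{R}_+^K$ contains a point $v$ such that
\[
\alpha_K\sum_jf(v_j)\ \ge\ \max_{y\in C}\sum_jf(y_j)\qquad\text{for every curve }f.
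\]
No smaller constant has this property.
\end{corollary}
\begin{proof}
Assume $C\ne\{0\}$, and let $Z$ be the set of all $v\ge0$ satisfying these inequalities. It is closed, convex, and upward closed. For strictly positive $p$, Lemma~\ref{lem:shop} with $b=\max_{y\in C}p\cdot y$ gives $v\in Z$ with $p\cdot v\le b$. If $Z$ and $C$ were disjoint, some $p$ would have $\inf_Zp\cdot v>\max_Cp\cdot y$. Upward closure forces $p\ge0$. Adding a small positive constant to each coordinate of $p$ preserves the strict inequality, which is a contradiction.

If a smaller constant $\alpha\ge1$ worked for all budget sets in $\mathbb{R}_+^K$, then Theorem~\ref{thm:reduce} would give a universal $\alpha$-core allocation whenever all voters approve $K$ projects. This contradicts Theorem~\ref{thm:lower}.
\end{proof}

\paragraph{Beyond Funded Fractions.}
Suppose that $U_i(x)=\sum_{m=1}^Kf_i(g_{im}(x))$, where the $g_{im}:\mathbb{R}_+^k\to\mathbb{R}_+$ are known, continuous, concave, and non-decreasing. For example, each project may have its own known production function, while the value of its output is unknown. For strictly positive $p$, apply Corollary~\ref{cor:convex} to the compact convex set
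\[
\{v\ge0:\ v\le g_i(x)\text{ for some }x\ge0\text{ with }p\cdot x\le B/n\}.
\]
This verifies the hypothesis of Theorem~\ref{thm:reduce} with $\beta=1$. So some allocation again lies in the $\alpha_K$-core for all curves. In this generality we claim existence only.

\section{Conclusion}

For divisible projects, the cost of not knowing each voter's curve is exactly captured by $\Lambda_u$. For five approvals it is a factor of $1.8$, whereas committing to any one curve can cost a factor of nearly $5$. Two facts drive the result. An electorate is no harder to serve than a single voter facing arbitrary prices, and requiring one price vector to work for all curves gives a convex program.

Our guarantee is optimal in the worst case, and particular elections may allow a smaller factor. How hard is it to compute the best factor for a given election, and how small is it on real ballots? How much would it fall if each voter answered one further question about her curve?

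\begin{thebibliography}{99}

\bibitem{AK} F.~S. Akta\c{s} and C.~Kroer. Lindahl equilibrium with caps: Theory and algorithms. arXiv:2612.42971.

\bibitem{AD} K.~J. Arrow and G.~Debreu. Existence of an equilibrium for a competitive economy. \emph{Econometrica}, 22, 1954.

\bibitem{EKPS} S.~Ebadian, A.~Kahng, D.~Peters, and N.~Shah. Optimized distortion and proportional fairness in voting. \emph{ACM Transactions on Economics and Computation}, 2024. arXiv:2205.15760.

\bibitem{FGM} B.~Fain, A.~Goel, and K.~Munagala. The core of the participatory budgeting problem. In \emph{WINE}, 2016. arXiv:1610.03474.

\bibitem{Foley} D.~K. Foley. Lindahl's solution and the core of an economy with public goods. \emph{Econometrica}, 38, 1970.

\bibitem{GM} A.~Goel and A.~Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. \emph{Algorithmica}, 44, 2006.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

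\bibitem{HLP} G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya. \emph{Inequalities}. Cambridge University Press, 1934.

\bibitem{KP} C.~Kroer and D.~Peters. Computing Lindahl equilibrium for public goods with and without funding caps. \emph{Journal of the ACM}, 2026. arXiv:2503.16414.

\bibitem{MS} T.~S. Motzkin and E.~G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canadian Journal of Mathematics}, 17, 1965.

\bibitem{MSWW} K.~Munagala, Y.~Shen, K.~Wang, and Z.~Wang. Approximate core for committee selection via multilinear extension and market clearing. In \emph{SODA}, 2022. arXiv:2110.12499.

\bibitem{PV} S.~Pyne and P.~Verma. Approximating the core: Algorithms, hardness, and applications to pluralistic alignment. arXiv:2612.10875.

\end{thebibliography}

\section*{Appendix}
\appendix

\section{Non-satiating Curves}
\label{app:ns}

The curves in Theorem~\ref{thm:lower} saturate. In the terminology of~\cite{FGM}, a differentiable, strictly increasing curve is {\sc Non-satiating} if $vf'(v)$ is increasing and vanishes at $0$. The curves $\ln(1+v/t)$ have this property.

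\begin{theorem}
Suppose that each voter approves at most $K$ projects, sizes are arbitrary, and all curves are known to be {\sc Non-satiating}. The optimal factor for $\beta=1$ is still $(1+o(1))\ln K/\ln\ln K$.
\end{theorem}
\begin{proof}
The upper bound is Corollary~\ref{cor:approval}. For the lower bound, let $N$ be large, and set $q=\lceil N\ln^3N\rceil$, $\lambda=N^2$, and $D=\ln N$. There is one voter, and $B=1$. She approves $N$ groups of projects, where group $a\in\{1,\dots,N\}$ has $q^a$ projects of size $\lambda^a$.

Any allocation $x$ spends at most $1/N$ on some group $a$. Use the curve $\ln(1+v/t)$ with $t=D(q\lambda)^{-a}$. Spreading the whole budget over group $a$ gives utility $q^a\ln(1+1/D)\ge q^a/(D+1)$.

Since $\ln(1+v/t)\le v/t$, under $x$ group $a$ contributes at most $q^a/(ND)$, and all later groups together contribute at most $q^a/(\lambda D)$. By concavity, group $a-m$ with $m\ge1$ contributes at most
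\[
q^{a-m}\ln\big(1+(q\lambda)^m\big)\le mq^{a-m}\ln(2q\lambda).
\]
These bounds sum to at most $4q^{a-1}\ln(2q\lambda)=o(q^a/(ND))$. So $x$ loses a factor of at least $(1-o(1))N$. The ballot has at most $2q^N$ approvals, and the largest $N$ with $2q^N\le K$ is $(1+o(1))\ln K/\ln\ln K$.
\end{proof}

\end{document}
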